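\documentclass[letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage[numbers,sort,compress]{natbib}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\conv}{conv}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Doubly Exponential Rates for Derivative Free Play\\ in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

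\begin{document}
\maketitle

\begin{abstract}
\citet{dfr} proved that in a strongly monotone game with Lipschitz Jacobian, players who see only their own losses can reach expected squared distance $\varepsilon$ from the equilibrium in $O(d^2/\varepsilon^2)$ rounds. We show that $O(d^2\log\log(1/\varepsilon))$ rounds suffice with the same feedback, and this order in $\varepsilon$ is optimal. The result holds for the same class of games if the players are numbered. It holds for anonymous players if the losses also have Lipschitz gradients. With neither provision, nearly $\log(1/\varepsilon)$ rounds are necessary. The players jointly execute Newton's method, and they pass the required data through the same cross derivatives that make those data relevant.
\end{abstract}

\section{Introduction}

Many systems in economics, control and machine learning consist of agents who repeatedly adjust their actions, each to reduce a loss that also depends on the actions of the others. Such agents often know very little. A firm that sets a price may see neither the demand curve nor the prices of its competitors, and learn only its own profit. The basic question about this \emph{bandit feedback} is how many rounds the players need in order to approach a Nash equilibrium. Strongly monotone games are the standard test case, since their equilibrium is unique \cite{rosen}.

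Let $d$ be the total dimension and $\varepsilon$ the desired expected squared distance to the equilibrium. \citet{bravo} showed that gradient play with a single-point estimator takes $O(d^2/\varepsilon^3)$ rounds. \citet{dfr} improved the estimate to $O(d^2/\varepsilon^2)$ when the Jacobian of the game is Lipschitz. The same order in $\varepsilon$, up to logarithms, was obtained for other methods by \citet{ba} and by \citet{tk}; the latter also prove an $O(1/\varepsilon)$ bound for two-point feedback. These rates are often compared with the lower bound of \citet{shamir}. That bound concerns noisy observations, whereas the losses in \cite{bravo,dfr} are observed exactly. Indeed, \citet{hh} reach $O(\varepsilon^{-1-s})$ for every $s>0$ with one observation per round, by reusing the previous loss. Players who can take turns may also use finite differences, which gives order $\log(1/\varepsilon)$ by a standard argument. We know of no earlier guarantee for this problem that is faster than geometric.

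We prove that the error can decay doubly exponentially. After an initial phase whose length does not depend on $\varepsilon$, a game with $n$ players is solved in
\[
O\Big(\frac{d^2}{\log(2d/n)}\log\log\frac1\varepsilon\Big)
\qquad\text{or}\qquad
O\Big(\frac{d^2}{\log(2d)}\log\log\frac1\varepsilon\Big)
\]
rounds. The first bound holds for every game covered by \cite{dfr}, provided that the players are numbered. The second holds for anonymous players, as in \cite{dfr}, provided that the losses have Lipschitz gradients. We also prove that the two provisions cannot both be dropped. The strategy sets are arbitrary convex bodies, each known only to its owner, and the equilibrium may lie on the boundary. Our algorithm differs from that of \cite{bravo,dfr}, and it relies on the exactness of the feedback.

For a single decision maker, such rates are classical. They come from Newton's method, in the form of \citet{josephy} for constrained problems, with each Jacobian reused for several steps as in \citet{shamanskii} and \citet{brent}. The difficulty in a game is that a player's part of the Newton step depends on derivatives of the other players' losses, while she observes neither those losses nor the others' actions. Our main observation is that, once the Jacobian is rounded, she needs data only from players linked to her by a chain of nonzero entries. Every such entry can serve as a communication channel.

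Several of our tools are borrowed. Actions have been used as messages in finite games \cite{hm} and in multiplayer bandits \cite{bp}. Separating integer messages that are superposed with generic gains is the idea of real interference alignment \cite{motahari}. Anonymous players will tell their perturbations apart by Prony's principle of sparse recovery \cite[Section 2.2]{fr}, much as distinct frequencies are used in extremum seeking \cite{fkb}.

\section{Problem Setup and Algorithm}

Player $i\in\{1,\dots,n\}$ has a strategy set $\X_i\subset\R^{d_i}$ and a loss $f_i\colon\X\to\R$, where $\X=\X_1\times\dots\times\X_n\subset\R^d$. We write $\nabla_i$ for the gradient in $x_i$, write $\B$ for the unit ball, and set
\[g(x)=(\nabla_1f_1(x),\dots,\nabla_nf_n(x)).\]
The subscripts $i,j$ refer to players. The subscripts $a,c\in\{1,\dots,d\}$ refer to scalar coordinates, each of which is \emph{owned} by one player. The following hypotheses are those of \cite{dfr}.

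\begin{assumption}[Standing]\label{as:main}
{\rm There are constants $\alpha,\beta,r,R,F_*>0$ and $L\ge0$ with the following properties for every $i$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=4pt]
\item $\X_i$ is closed and convex, and $r\B\subseteq\X\subseteq R\B$.
\item $f_i$ is convex and $C^1$ in $x_i$, and $\nabla_if_i$ is $\beta$-Lipschitz on $\X$.
\item The Jacobian of $\nabla_if_i$ is $L$-Lipschitz on $\X$ in the operator norm.
\item $\la g(x)-g(x'),x-x'\ra\ge\alpha\|x-x'\|^2$ for all $x,x'\in\X$.
\item $|f_i|^2\le F_*$ on $\X$.
\end{enumerate}}
\end{assumption}

For a continuous strongly monotone map $F$ on a compact convex set $Y$, let $\sol(F,Y)$ be the unique $y\in Y$ such that $\la F(y),y'-y\ra\ge0$ for all $y'\in Y$. The Nash equilibrium is $x^\star=\sol(g,\X)$.

In round $t\ge1$, player $i$ plays $x_i^t\in\X_i$ and observes only the number $f_i(x^t)$. She has private randomness, and she knows $\X_i$, $n$, $d$, the target accuracy, and the constants above. We treat two models.
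\begin{description}[itemsep=2pt]
\item[Model N (numbered players).] Assumption~\ref{as:main} holds, and each player knows which of the coordinates $1,\dots,d$ she owns.
\item[Model A (anonymous players).] Assumption~\ref{as:main} holds, and each full gradient $\nabla f_i$ exists and is $\bar\beta$-Lipschitz for a known $\bar\beta$. The players have no numbers and all follow the same rule.
\end{description}
In Model N, the loss $f_i$ may contain an arbitrary bounded term that depends on the other players' actions. In Model A, the constant $\bar\beta$ will not affect the number of rounds. Define
\[
\kappa=\frac{\sqrt n\,\beta}{\alpha},\qquad
\Lambda=\max\Big\{1,\frac{\sqrt n\,LR}{\alpha}\Big\},\qquad
S=\lceil2\kappa^2\ln(32\Lambda)\rceil,\qquad
m=\begin{cases}\lceil d/n\rceil&\text{in Model N,}\\ d&\text{in Model A.}\end{cases}
\]

We replace $f_i(x)$ by $f_i(Rx)/(\alpha R^2)$ and rescale the sets and constants accordingly, so that $\alpha=R=1$. Then $r\le1\le\kappa$, the map $g$ is $\kappa$-Lipschitz, and $\nabla g$ is $\Lambda$-Lipschitz. Convexity and item (e) give $\|\nabla_if_i(0)\|\le2\sqrt{F_*}/r$. Hence
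\[\|g(x)\|\le G:=\kappa+2\sqrt{nF_*}/r\qquad\text{for all }x\in\X.\]

Given a tolerance $0<\tau\le1/(2d)$, each player keeps her iterate in the polytope
\begin{equation}\label{eq:poly}
\cP_i=\conv\Big((1-\tau)\X_i\cap\frac{\tau r}{d}\Z^{d_i}\Big).
\end{equation}
This set has a finite description. It also leaves room for experiments, because $\cP_i+\tau r\B\subseteq\X_i$. Put $\cP=\cP_1\times\dots\times\cP_n$. Algorithm~\ref{alg} states the method. Accuracies are entrywise, and ``rounding'' means replacing each entry by a nearest multiple of $\tau$. Each player computes only her own block of each vector and her own rows of $A$.

\begin{algorithm}[t]
\caption{Derivative Free Newton Play}\label{alg}
\KwInput{Number of epochs $K$, tolerance $\tau$, failure probability $p\in(0,1)$.}
Label the coordinates and set $z=0$\;
\For{$S$ steps}{
Compute an estimate $\hat g$ of $g(z)$ to accuracy $\tau$, and set $z\leftarrow\proj_{\cP}(z-\kappa^{-2}\hat g)$\;
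}
\For{$k=0,\dots,K-1$}{
Set $b=z$. Estimate $J=\nabla g(b)$ to accuracy $\tau/4$ and round it to get $A$ (Lemma~\ref{lem:der})\;
Prepare to exchange messages (Lemma~\ref{lem:exch})\;
\For{$m$ steps}{
Estimate $g(z)$ to accuracy $\tau/2$ and round it to get $\bar g$. Round $z$ to get $\bar z$\;
Using $n-1$ exchanges, set $z\leftarrow\sol\big(\bar g+A(\cdot-\bar z),\cP\big)$ (Lemma~\ref{lem:step})\;
}
}
\KwOutput{The point $z$, which is played in all later rounds.}
\end{algorithm}

\begin{theorem}[Informal]\label{thm:informal}
In both models, Algorithm~\ref{alg} can be tuned so that the played actions satisfy $\E\|x^t-x^\star\|^2\le\varepsilon$ for all $t$ beyond a threshold of order
\[
d\kappa^2\log(2\Lambda)+d^2\Big(1+\frac{\log\log(1/\varepsilon)}{\log(m+1)}\Big).
\]
\end{theorem}

The next section implements each line of the algorithm, proves a precise form of this theorem, and examines which parts of it can be improved.

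\section{Main Result}

Our plan is to show that every subroutine can be made as accurate and reliable as we wish without using more rounds. All perturbation sizes below depend only on commonly known quantities, so the players agree on them. Non-unique choices are made by a fixed measurable rule.

We begin by giving each coordinate $c$ a \emph{label} $\ell_c\in\{1,\dots,N\}$, known to its owner, and by defining test vectors $w^1,\dots,w^q\in\B$.
\begin{itemize}[itemsep=0pt]
\item In Model N, let $N=q=d$ and $\ell_c=c$, and let $w^s=e_s$ be the standard basis vectors.
\item In Model A, let $N=\lceil d^2/p\rceil$ and $q=2d$. The labels are drawn independently and uniformly, and $w^s_c=\frac1d(\ell_c/N)^{s-1}$.
\end{itemize}
Each player can form her own block of $w^s$. The labels are distinct with probability at least $1-p$, and we assume that they are in Lemmas~\ref{lem:rec}--\ref{lem:step}. We then identify $v\in\R^d$ with the vector in $\R^N$ that has $v_c$ in position $\ell_c$ and zeros elsewhere. Set $C=2d(2N)^{2d}$.

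\begin{lemma}[Recovery from test vectors]\label{lem:rec}
Let $v\in\R^d$. Given $\nu>0$ and numbers $y_1,\dots,y_q$ with $|y_s-\la v,w^s\ra|\le\nu$, one can compute, without knowing the labels, a vector $\hat v\in\R^N$ that has at most $d$ nonzero entries and satisfies $\|\hat v-v\|_\infty\le C\nu$.
\end{lemma}
\begin{proof}
In Model N take $\hat v=y$. In Model A take any $\hat v$ with at most $d$ nonzero entries such that $|y_s-\frac1d\sum_\ell\hat v_\ell(\ell/N)^{s-1}|\le\nu$ for all $s$; the vector $v$ is a candidate. The support $U$ of $u=\hat v-v$ has at most $2d$ elements, and
\[\Big|\sum_{\ell\in U}u_\ell(\ell/N)^{s-1}\Big|\le2d\nu\qquad(s=1,\dots,2d).\]
For $\ell\in U$, the polynomial $\prod_{\ell'\in U\setminus\{\ell\}}(Nt-\ell')/(\ell-\ell')$ equals one at $t=\ell/N$ and vanishes on the rest of $U/N$. Its degree is below $2d$, and the absolute values of its coefficients sum to at most $(2N)^{2d}$. Combining the displayed inequalities with these coefficients gives $|u_\ell|\le C\nu$.
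\end{proof}

\begin{lemma}[Derivatives from losses]\label{lem:der}
Fix known numbers $\nu,\rho>0$. Suppose that $z+\rho\B\subseteq\X$ and that each player knows her block of $z$. Playing only in $z+\rho\B$, all players can simultaneously estimate, to accuracy $\nu$,
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt,topsep=3pt]
\item their own entries of $g(z)$, in $q+1$ rounds;
\item their own rows of $\nabla g(z)$, as vectors in $\R^N$, in $(q+1)^2$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Play $z,z+hw^1,\dots,z+hw^q$, and let player $i$ form the quotients $(f_i(z+hw^s)-f_i(z))/h$. In Model N, if she owns coordinate $s$, then nobody else has moved, and her quotient is within $\kappa h/2$ of $g_s(z)$. In Model A, each quotient is within $\bar\beta h/2$ of $\la\nabla f_i(z),w^s\ra$. She applies Lemma~\ref{lem:rec} and reads the entries at her own labels, with error at most $C\bar\beta h/2$. In both cases a small enough $h\le\rho$ gives accuracy $\nu$.

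(ii) Let $\delta\le\rho/2$. Apply (i), with radius $\rho/2$ and accuracy $\delta^2$, at $z$ and at each point $z+\delta w^s$. By taking difference quotients, the owner of $a$ learns $\la\nabla g_a(z),w^s\ra$ to within $(2+\Lambda/2)\delta$. Lemma~\ref{lem:rec} completes the proof once $C(2+\Lambda/2)\delta\le\nu$.
\end{proof}

Now fix an epoch, with base point $b\in\cP$. The rounded Jacobian satisfies
\begin{equation}\label{eq:round}
|A_{ac}-J_{ac}|\le\tau,\qquad\text{and}\qquad A_{ac}\ne0\ \Longrightarrow\ |J_{ac}|\ge\tau/4.
\end{equation}
Entries at unused labels are rounded to zero, so $A$ is indeed a $d\times d$ matrix. Call $(a,c)$ a \emph{link} if $A_{ac}\ne0$ and the two coordinates have different owners. In that case we say that the owner of $c$ \emph{influences} the owner of $a$. Influence need not be symmetric, and a player need not know whom she influences. The next lemma shows that all links can nevertheless carry messages at once.

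\begin{lemma}[Messages through losses]\label{lem:exch}
Fix an integer $M\ge2$. There is a preparation that succeeds with probability at least $1-p$, conditionally on the past, and whose success permits any number of \emph{exchanges}. In an exchange, each player chooses a message in $\{0,\dots,M-1\}$ and learns the messages of all players who influence her.

In Model N, the preparation takes $(d+1)^2$ rounds and an exchange takes $d+1$ rounds. In Model A, the preparation takes $2d+1$ rounds and an exchange takes one round. All actions lie in $b+\tau r\B$.
\end{lemma}
\begin{proof}
\emph{Step 1: a linear channel.} We construct a known number $\sigma>0$ and an unknown matrix $H\in\R^{d\times d}$ such that, with probability at least $1-p/2$,
\begin{equation}\label{eq:gain}
|H_{ac}|\ge\sigma\qquad\text{for every link }(a,c).
\end{equation}
For any prescribed $\nu>0$ we also construct a \emph{probe}: the players choose their blocks of a vector $u\in\B$, and the owner of each $a$ learns $(Hu)_a$ to within $\nu$.

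In Model N let $H=J$ and $\sigma=\tau/4$, so that \eqref{eq:gain} follows from \eqref{eq:round}. The players estimate $g(b)$ once to accuracy $\delta^2$, where $\delta\le\tau r/2$. A probe estimates $g(b+\delta u)$ to the same accuracy and returns the difference quotient. It takes $d+1$ rounds, and its error is at most $(2+\Lambda/2)\delta\le\nu$ for small $\delta$.

In Model A let $\lambda=\tau r/(8\Lambda d)$. The players draw $b'$ uniformly from the cube $b+[0,\lambda]^d$ and play it once. Row $a$ of $H$ is $\nabla f_i(b')$, where $i$ owns $a$. A probe plays $b'+\delta u$ and returns the difference quotient of the losses. It takes one round, and its error is at most $\bar\beta\delta/2\le\nu$ for small $\delta\le\tau r/2$.

To check \eqref{eq:gain} in Model A, fix a link $(a,c)$. On the cube, $\partial_cg_a$ is within $\tau/8$ of $J_{ac}$. It therefore has constant sign and magnitude at least $\tau/8$ there. Differentiating the identity $f_i(y+te_a)-f_i(y)=\int_0^tg_a(y+t'e_a)\,dt'$ with respect to $y_c$ gives
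\[\partial_cf_i(y+te_a)-\partial_cf_i(y)=\int_0^t\partial_cg_a(y+t'e_a)\,dt'.\]
Thus, with the other coordinates of $b'$ fixed, $H_{ac}$ is a monotone function of $b'_a$ with slope of magnitude at least $\tau/8$. It follows that $\Pr(|H_{ac}|<\sigma)\le16\sigma/(\tau\lambda)$. We take $\sigma=p\tau\lambda/(32d^2)$ and sum over the links.

\emph{Step 2: calibration.} Set
\[\nu=\frac{p\sigma}{12d^4C(2M)^{d+1}}.\]
The owner of each $c$ draws $v_c$ uniformly from $[0,1/d]$, independently of everything else. The players probe the vectors $(v_cw_c^s)_c$ for $s=1,\dots,q$, which ends the preparation. By Lemma~\ref{lem:rec}, the owner of $a$ obtains an estimate $\hat\gamma^a\in\R^N$ of $\gamma^a=(H_{ac}v_c)_c$ with $\|\hat\gamma^a-\gamma^a\|_1\le2dC\nu$.

Declare the preparation successful if, for every link $(a,c)$,
\begin{equation}\label{eq:sep}
|\la\gamma^a,\Delta\ra|>6dCM\nu\qquad\text{for all }\Delta\in\Z^d\text{ with }\|\Delta\|_\infty<M\text{ and }\Delta_c\ne0.
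\end{equation}
Under \eqref{eq:gain}, the quantity $\la\gamma^a,\Delta\ra$ is affine in $v_c$ with slope of magnitude at least $\sigma$. Hence each inequality in \eqref{eq:sep} fails with probability at most $12d^2CM\nu/\sigma$. There are at most $d^2(2M)^d$ inequalities, so these probabilities sum to at most $p/2$. The preparation therefore succeeds with probability at least $1-p$.

\emph{Step 3: an exchange.} Let $\mu_c$ be the message of the owner of $c$. The players probe $(\mu_cv_c/M)_c$. Multiplying her reading by $M$, the owner of $a$ obtains a number $y$ with $|y-\la\gamma^a,\mu\ra|\le M\nu$. She selects $\mu'\in\{0,\dots,M-1\}^N$ minimizing $|y-\la\hat\gamma^a,\mu'\ra|$. The candidate $\mu$ shows that the minimum is at most $M\nu+2dCM\nu\le3dCM\nu$. Consequently,
\[|\la\gamma^a,\mu'-\mu\ra|\le2dCM\nu+3dCM\nu+M\nu\le6dCM\nu.\]
By \eqref{eq:sep}, we have $\mu'_{\ell_c}=\mu_c$ for every link $(a,c)$. She knows these labels from her row of $A$. Since \eqref{eq:sep} does not involve the messages, it covers all exchanges of the epoch.
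\end{proof}

Messages may fail to reach some players, since the influence graph can be disconnected or one-directional. The following lemma shows that they reach everyone who needs them. Write $z^\star=\sol(g,\cP)$.

\begin{lemma}[Uncoupled Newton step]\label{lem:step}
There is an integer $M$, depending only on commonly known quantities, for which the following holds after a successful preparation. Let $z\in\cP$, let $\bar g,\bar z$ be as in Algorithm~\ref{alg}, and set $\tilde g(y)=\bar g+A(y-\bar z)$. Then $z^+=\sol(\tilde g,\cP)$ is well defined, and after $n-1$ exchanges every player can compute her block of it. Moreover, if $b$ and $z$ are within distance $E$ of $z^\star$, then
\begin{equation}\label{eq:newton}
\|z^+-z^\star\|\le4\Lambda E\|z-z^\star\|+10\kappa d\tau.
\end{equation}
\end{lemma}
\begin{proof}
Since $b$ is interior to $\X$, strong monotonicity gives $\la Ju,u\ra\ge\|u\|^2$ for all $u$. By \eqref{eq:round}, we have $\|A-J\|_{\rm op}\le d\tau\le1/2$. Hence $\tilde g$ is $\frac12$-strongly monotone, and $z^+$ is well defined.

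The \emph{record} of player $j$ consists of the ordered list of her labels, her rows of $A$, her entries of $\bar g$ and $\bar z$, and the grid points that span $\cP_j$ in \eqref{eq:poly}. The entries of $A$, $\bar g$ and $\bar z$ are multiples of $\tau$ of magnitude at most $G+1$, and the grid points lie in the unit ball. Thus records come from a known finite set. Let $M$ be the number of collections of at most $n$ records, and fix an enumeration of these collections.

In each exchange, every player sends all the records she holds. After $n-1$ exchanges, player $i$ holds the records of the set $V$ consisting of herself and all players from whom a chain of influence leads to her. No player outside $V$ influences a member of $V$. Therefore the blocks $\tilde g_V=(\tilde g_j)_{j\in V}$ depend only on $y_V$, and player $i$ knows both this map and the set $\cP_V=\prod_{j\in V}\cP_j$.

In the inequality that defines $z^+$, vary only the blocks in $V$. This shows that $z_V^+$ solves the variational inequality for $\tilde g_V$ on $\cP_V$. The matrix of $\tilde g_V$ is a principal submatrix of $A$, so $\tilde g_V$ is strongly monotone and the solution is unique. Player $i$ can therefore compute $z_V^+$, and in particular $z_i^+$.

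To prove \eqref{eq:newton}, use the inequalities that define $z^+$ and $z^\star$ to obtain
\[\tfrac12\|z^+-z^\star\|^2\le\la\tilde g(z^+)-\tilde g(z^\star),z^+-z^\star\ra\le\la g(z^\star)-\tilde g(z^\star),z^+-z^\star\ra.\]
Thus $\|z^+-z^\star\|\le2\|g(z^\star)-\tilde g(z^\star)\|$. Now write
\[g(z^\star)-\tilde g(z^\star)=\big[g(z^\star)-g(z)-J(z^\star-z)\big]+\big[g(z)-\bar g\big]+(J-A)(z^\star-z)+A(\bar z-z).\]
The segment from $z$ to $z^\star$ lies within $2E$ of $b$, so the first term has norm at most $2\Lambda E\|z-z^\star\|$. The other three have norms at most $\sqrt d\,\tau$, $2d\tau$ and $(\kappa+\frac12)\sqrt d\,\tau$, whose sum is at most $5\kappa d\tau$.
\end{proof}

As in \cite{dfr}, we compare the iterates with the equilibrium on a smaller set, and we bound the displacement of that equilibrium separately.

\begin{lemma}[Cost of passing to polytopes]\label{lem:dist}
We have $\|z^\star-x^\star\|^2\le2G\tau$.
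\end{lemma}
\begin{proof}
If $y\in(1-2\tau)\X_i$, then $y+\tau r\B\subseteq(1-\tau)\X_i$. This ball contains the vertices of a grid cube that contains $y$, so $y\in\cP_i$. In particular $(1-2\tau)x^\star\in\cP$. Strong monotonicity and the inequalities defining $x^\star$ and $z^\star$ give, in turn,
\[\|z^\star-x^\star\|^2\le\la g(z^\star)-g(x^\star),z^\star-x^\star\ra\le\la g(z^\star),z^\star-x^\star\ra\le\la g(z^\star),-2\tau x^\star\ra\le2G\tau.\qedhere\]
\end{proof}

We must also specify the algorithm when labels coincide or a preparation fails. A player who cannot carry out a computation uses zero in place of the estimate or message, or leaves $z_i$ unchanged in place of the update. Her iterate then always lies in $\cP_i$, and her actions lie in $\cP_i+\tau r\B\subseteq\X_i$.

\begin{theorem}\label{thm:main}
Consider Model N or Model A with $\alpha=R=1$, and set $E_k=2^{-(m+1)^k}/(8\Lambda)$. Let $K\ge1$ and $0<\tau\le E_K/(40dG)$. Then Algorithm~\ref{alg} plays only feasible actions and ends within $(2d+1)S+7(d+1)^2K$ rounds. With probability at least $1-(K+1)p$, its output satisfies
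\[\|z-x^\star\|^2\le2E_K^2+4G\tau.\]
\end{theorem}
\begin{proof}
The initial phase takes $(q+1)S\le(2d+1)S$ rounds. An epoch consists of one Jacobian estimate, one preparation, $m$ gradient estimates and $m(n-1)$ exchanges. In Model N we have $mn\le2d-1$, so an epoch takes
\[2(d+1)^2+mn(d+1)\le(d+1)(4d+1)\]
rounds. In Model A it takes
\[(2d+1)^2+(2d+1)+d(2d+n)\le7d^2+6d+2\]
rounds. Both numbers are at most $7(d+1)^2$.

With probability at least $1-(K+1)p$, the labels are distinct and all preparations succeed. We work on this event. The map $z\mapsto\proj_\cP(z-\kappa^{-2}g(z))$ fixes $z^\star$ and has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. Estimation adds an error of at most $\sqrt d\,\tau/\kappa^2$ per step. Since $\|z^\star\|\le1$, the initial phase ends with
\[\|z-z^\star\|\le e^{-S/(2\kappa^2)}+2\sqrt d\,\tau\le\frac1{32\Lambda}+\frac{E_0}2=E_0.\]

Suppose that epoch $k<K$ starts with $\|b-z^\star\|\le E_k$. Put
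\[\theta=4\Lambda E_k=\tfrac12\,2^{-(m+1)^k}\le\tfrac14,\qquad\omega=10\kappa d\tau\le\tfrac14E_{k+1}.\]
Since $\theta E_k+\omega\le E_k$, estimate \eqref{eq:newton} keeps all iterates of the epoch within $E_k$ of $z^\star$. Applying it $m$ times gives
\[\|z-z^\star\|\le\theta^mE_k+2\omega\le\tfrac12\,2^{-m(m+1)^k}E_k+\tfrac12E_{k+1}=E_{k+1}.\]
By induction the output is within $E_K$ of $z^\star$, and Lemma~\ref{lem:dist} finishes the proof.
\end{proof}

\paragraph{Main Result.}
Choosing the parameters and undoing the normalization gives the precise form of Theorem~\ref{thm:informal}.

\begin{corollary}[Main Result]\label{cor:main}
Consider Model N with $m=\lceil d/n\rceil$, or Model A with $m=d$, for general $\alpha$ and $R$. For every $0<\varepsilon\le R^2/4$, the parameters of Algorithm~\ref{alg} can be chosen so that $\E\|x^t-x^\star\|^2\le\varepsilon$ for all $t>T(\varepsilon)$, where
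\[
T(\varepsilon)=(2d+1)\Big\lceil\frac{2n\beta^2}{\alpha^2}\ln(32\Lambda)\Big\rceil+7(d+1)^2\Big\lceil\frac{\ln\log_2(R^2/\varepsilon)}{\ln(m+1)}\Big\rceil.
\]
\end{corollary}
\begin{proof}
In normalized units the target is $\bar\varepsilon=\varepsilon/R^2$. Let $K$ be the second ceiling in $T(\varepsilon)$, so that $E_K\le\bar\varepsilon/8$. Take $\tau=E_K/(40dG)$ and $p=\bar\varepsilon/(8(K+1))$. Squared distances in $\X$ are at most $4$, so Theorem~\ref{thm:main} yields
\[\E\|z-x^\star\|^2\le\frac{\bar\varepsilon^2}{32}+\frac{\bar\varepsilon}{80}+\frac{\bar\varepsilon}2\le\bar\varepsilon.\qedhere\]
\end{proof}

The bound does not involve $r$, $F_*$ or $\bar\beta$, and the coefficient of $\log\log(1/\varepsilon)$ depends only on $d$ and $n$. The target accuracy can also be left unspecified. Restart the method with budgets of $1,2,4,\dots$ rounds, each time using the smallest target $R^22^{-(m+1)^K}$ whose bound $T$ fits the budget, and idling if none does. For every $\varepsilon\le R^2/4$, the most recent output then has expected squared error at most $\varepsilon$ once $4T(\varepsilon)$ rounds have passed.

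\paragraph{Limits of the result.}
Model N adds a numbering to the setting of \cite{dfr}, and Model A adds a smoothness bound. Some addition is unavoidable. The next theorem shows that anonymous players need $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds under Assumption~\ref{as:main} alone.

\begin{theorem}[Anonymous players without a smoothness bound]\label{thm:anon}
Let two players with $\X_1=\X_2=[-1,1]$ follow the same rule with independent, identically distributed random seeds. For every $T\ge1$ there is a game with $C^\infty$ losses that satisfies Assumption~\ref{as:main} with $\alpha=\beta=r=1$, $R=\sqrt2$, $L=0$ and $F_*=9$, and in which
\[\E\|x^{T+1}-x^\star\|^2\ge\frac1{4^{T+1}\,T!}.\]
\end{theorem}
\begin{proof}
First consider a reference experiment in which the players do not interact. A player who tries a new action receives a fresh loss, uniform on $[-1,1]$. A player who repeats an action receives its earlier loss. Let $Q$ be the joint law of the seeds and the first $T$ losses of both players.

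A player's \emph{pattern} is the partition of $\{1,\dots,T\}$ according to equality of her actions. Under $Q$ the two patterns are independent and identically distributed, and they take at most $T!$ values. By the Cauchy--Schwarz inequality they agree with probability at least $1/T!$. Let $\mathcal E$ be the event that they agree and that any two distinct actions of the same player in these rounds are more than $2\zeta$ apart. For small enough $\zeta>0$ we have $Q(\mathcal E)\ge1/(2\,T!)$.

Choose a smooth $\varphi$ supported in $(-1,1)$ with $\sum_{k\in\Z}\varphi(s-k)^2=1$ for all $s$. Let the $\xi_{ik}$ be independent standard normal variables, let $\Psi$ be their distribution function, and define
\[h_i(s)=4\Psi\Big(\sum_k\xi_{ik}\,\varphi(s/\zeta-k)\Big)-2.\]
Each value $h_i(s)$ is uniform on $[-2,2]$, and points more than $2\zeta$ apart involve disjoint sets of the $\xi_{ik}$. For $\vartheta=\pm\frac12$, consider the random game
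\[f_i(x)=\tfrac12x_i^2-\vartheta x_i+h_i(x_{3-i})\qquad(i=1,2).\]
Every realization satisfies the stated assumptions and has equilibrium $x^\star_\vartheta=(\vartheta,\vartheta)$. Let $P_\vartheta$ be the law of the seeds and the first $T$ losses, averaged over the $\xi_{ik}$.

Along a history in $\mathcal E$, each round is of one of two kinds. In the first, the players repeat an earlier joint action, and they receive the earlier losses under both $P_\vartheta$ and $Q$. In the second, both actions are new, and the losses involve only variables $\xi_{ik}$ that no earlier round has used. Conditionally on the past, the two losses are then independent under $P_\vartheta$. Each is uniform on an interval of length $4$ that contains $[-1,1]$, because $|\frac12x_i^2-\vartheta x_i|\le1$. On $[-1,1]^2$ their joint density is thus one quarter of the density under $Q$. Multiplying over the rounds gives $P_\vartheta(\mathcal F)\ge4^{-T}Q(\mathcal F)$ for every event $\mathcal F\subseteq\mathcal E$.

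The action $x^{T+1}$ is a fixed function of the seeds and these losses. Since $\sum_\vartheta\|x-x^\star_\vartheta\|^2\ge1$ for every $x$, we conclude that
\[\sum_\vartheta\E_{P_\vartheta}\|x^{T+1}-x_\vartheta^\star\|^2\ge4^{-T}Q(\mathcal E)\ge\frac{4^{-T}}{2\,T!}.\]
Some $\vartheta$ and some realization of $h_1,h_2$ therefore give the claimed bound.
\end{proof}

The order $\log\log(1/\varepsilon)$ cannot be improved, even for one player in one dimension. Bounds of this type are well known in optimization (see, for example, \cite{arjevani}). We include the short argument for our error criterion.

\begin{proposition}[Optimality in $\varepsilon$]\label{prop:loglog}
There is an absolute constant $c_0>0$ with the following property. For every randomized rule on $\X=[-1,1]$ and every $T\ge1$, some loss satisfying Assumption~\ref{as:main} with $\alpha=\frac12$, $\beta=2$ and $L=F_*=1$ gives $\E|x^T-x^\star|^2\ge c_0^{4^T}$.
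\end{proposition}
\begin{proof}
Fix a smooth $\phi$ supported in $(-1,1)$ with $\phi(x)=x$ for $|x|\le\frac12$. Let $\rho_k=\rho_0^{4^k}$, and let $s_0,s_1,\dots$ be independent uniform signs. Starting from $\Phi_0(x)=x^2/2$ and $y_0=0$, define
\[\Phi_{k+1}(x)=\Phi_k(x)-s_k\rho_k^4\,\phi\Big(\frac{x-y_k}{\rho_k}\Big),\qquad y_{k+1}=y_k+s_k\rho_k^3,\qquad I_k=[y_k-\rho_k,y_k+\rho_k].\]
The $k$th correction and its first three derivatives are $O(\rho_k)$. Hence $\Phi_T$ satisfies the assumptions if $\rho_0\le\frac12$ is a small absolute constant. The interval $I_{k+1}$ lies in the middle half of $I_k$, so by induction $\Phi_k(x)-\frac12(x-y_k)^2$ is constant on $I_k$. In particular $y_T$ minimizes $\Phi_T$. Also, $\Phi_T=\Phi_k$ outside $I_k$.

Run the rule on $\Phi_T$. The event that the first $k$ actions avoid $I_k$ is determined by the seed and $s_0,\dots,s_{k-1}$, and on this event so is the next action. The two possible intervals $I_{k+1}$ are disjoint, so that action avoids $I_{k+1}$ with conditional probability at least $\frac12$. Therefore $\E|x^T-y_T|^2\ge2^{-T}\rho_T^2\ge(\rho_0^2/2)^{4^T}$ on average over the signs, and hence for some choice of them.
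\end{proof}

Item (c) of Assumption~\ref{as:main} is needed as well. \citet[Theorem 2.5]{dorn} show that minimizing smooth strongly convex functions with a fixed condition number in $(1,2]$, and with no bound on the variation of the Hessian, takes $\Omega(d\log(1/\varepsilon))$ exact function values.

\paragraph{Play without messages.}
When the equilibrium is interior, quadratic convergence is possible with no messages at all. It is enough for each player to extrapolate her own trajectory of gradient play. The idea goes back to the sequence transformation of \citet{shanks} and appears in finite-time consensus \cite{sh}.

\begin{proposition}[Private extrapolation]\label{prop:extra}
Consider Model N with $\alpha=R=1$, and suppose that $x^\star+2\rho\B\subseteq\X$ for a known $\rho>0$. Set $\Gamma=4\sqrt n\,\Lambda(4\kappa^2)^{2d}$. If $\|z^0-x^\star\|\le E$ for a known $0<E\le\min\{\rho,1/(2\Gamma)\}$, then after $2d$ steps of gradient play, which take $2d(d+1)$ rounds, each player can compute her block of a point $y$ with $\|y-x^\star\|\le\Gamma E^2$.
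\end{proposition}
\begin{proof}
Run $z^{k+1}=z^k-\kappa^{-2}\hat g^k$, where Lemma~\ref{lem:der} ensures $\|\hat g^k-g(z^k)\|\le\Lambda E^2/2$. The matrix $B=I-\kappa^{-2}\nabla g(x^\star)$ has norm at most $\varrho=1-1/(2\kappa^2)$. Put $u^k=z^k-x^\star$. Since $g(x^\star)=0$, the bound $\|u^k\|\le E$ implies $\|u^{k+1}-Bu^k\|\le\Lambda E^2/\kappa^2$. As $\Lambda E\le\frac12$, it also implies $\|u^{k+1}\|\le E$. Summing the errors gives $\|u^k-B^ku^0\|\le2\Lambda E^2$ for all $k$.

Player $i$ chooses any $y_i\in\R^{d_i}$, $\tilde u\in\R^d$ and $\tilde B\in\R^{d\times d}$ with $\|\tilde B\|_{\rm op}\le\varrho$ such that
\[\|z_i^k-y_i-(\tilde B^k\tilde u)_i\|\le2\Lambda E^2\qquad(k=0,\dots,2d).\]
The triple $(x_i^\star,u^0,B)$ is a candidate. For these $k$, the vectors $y_i-x_i^\star+(\tilde B^k\tilde u-B^ku^0)_i$ have norm at most $4\Lambda E^2$.

Let $\pi$ be the product of the characteristic polynomials of $B$ and $\tilde B$. Its roots have modulus at most $\varrho$. Hence $|\pi(1)|\ge(2\kappa^2)^{-2d}$, and the absolute values of its coefficients sum to at most $4^d$. Combine the vectors above with these coefficients. The matrix terms vanish by the Cayley--Hamilton theorem, leaving $|\pi(1)|\,\|y_i-x_i^\star\|\le4^d\cdot4\Lambda E^2$. Summing the squares over $i$ proves the claim.
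\end{proof}

\section{Discussion and Future Directions}

Our results concern the number of rounds under exact feedback, and they place no limit on computation or numerical precision. If the strategy sets are common knowledge, the grids can be left out of the records. The perturbations in our proofs then have size $\varepsilon^{\mathrm{poly}(d)}$ for fixed problem constants. With private strategy sets, the messages are much longer and the perturbations much smaller. We claim no improvement for losses observed with noise of fixed variance. It would be useful to know the best trade-off between rounds and precision, and whether Proposition~\ref{prop:extra} has an analogue for boundary equilibria.

Algorithm~\ref{alg} also presumes that all players follow it on a common clock, and we have proved no regret bound against players who deviate. Finally, in Model N an exchange costs $d+1$ rounds, because a player can interpret her loss only while the others hold still. When $n$ is comparable to $d$, this makes our bound for Model N larger than that for Model A by a factor of order $\log d$. We do not know whether this factor is necessary.

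\end{document}
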